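\documentclass[pra,aps,amsmath,twocolumn,nofootinbib]{revtex4-2}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\inn}{\text{in}}
\newcommand{\out}{\text{out}}
\newcommand{\Hin}{\mathcal{H}_{\text{in}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Dp}{\mathcal{D}_\perp}

\begin{document}

\title{Universal Quantum Emulation by Alternating Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the theorem of Marvian and Lloyd that an unknown unitary can be applied to a new state using copies of unknown input and output samples, where the number of copies is independent of the dimension of the Hilbert space. Our emulator performs random yes/no tests against the input samples and undoes them with the output samples. The proof follows one Kraus operator of this circuit. For any finite number of copies this operator obeys an exact recursion, a damped form of the method of alternating projections, and the theorem follows by summing a geometric series. No fidelity estimate or error analysis of density matrix exponentiation is needed. For samples with gap $\gamma$ that span $d$ dimensions, error $\epsilon$ costs $\mathcal{O}(\gamma^{-2}\epsilon^{-1}\log^2 d)$ copies. This removes the factors of $\log(1/\epsilon)$ from the original bound and is optimal in $\epsilon$. The same method proves the fidelity bound for the original circuit in a few lines.
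\end{abstract}

\maketitle

\section{Introduction}

A quantum emulator receives examples of what a unitary $U$ does, in the form of copies of some input states and of their images, and must apply $U$ to a further state. It has no classical description of any of these objects. Marvian and Lloyd \cite{ML} showed that this is possible without tomography. Suppose the sample inputs are pure, span a $d$-dimensional subspace of a $D$-dimensional space, and determine $U$ on that subspace up to a phase. Then $U$ can be emulated there, with error $\epsilon$ in trace distance, using
\be\label{MLbound}
N=\widetilde{\mathcal{O}}\Big(\frac{d^2}{\epsilon\,(1-\lambda_\perp)^2}\Big)
\ee
copies and $\widetilde{\mathcal{O}}(N\log D)$ gates. Here $1-\lambda_\perp>0$ is a spectral gap of the samples.\footnote{We follow the version of \cite{ML} whose bounds are stated in terms of $\lambda_\perp$. Its derivation actually yields $N=\mathcal{O}(\epsilon^{-1}(1-\lambda_\perp)^{-2}\log^2(d/\epsilon))$, without the factor $d^2$. Theorem \ref{main} implies this sharper form too.}

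In this paper we give a simpler proof of this theorem. The argument in \cite{ML} starts from an ideal circuit made of controlled reflections about the samples, and has four parts. A fixed-point argument shows that the first half of the circuit erases the state of the system. A fidelity theorem shows that erasing implies emulating. A spectral estimate gives the rate. Finally, each reflection is replaced by density matrix exponentiation \cite{LMR}, which has its own error analysis \cite{Kimmel,Go}.

We keep the overall layout of \cite{ML}: act with the input samples, exchange one state, and run backward with the output samples. A related scheme of downloading and uploading appears in control by relaxation \cite{BG}. We also keep the elementary spectral estimate. In place of the other three parts, we compute one Kraus operator of the actual circuit, with its finitely many copies. The computation also shows that the later rounds need fewer copies, which makes the cost linear in $1/\epsilon$.

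The later treatments known to us retain the original circuit. Arapinis \emph{et al.} \cite{ADDK} quote its fidelity theorem and expand the intermediate state for use in cryptanalysis. Wada \emph{et al.} \cite{Wada} implement its reflections virtually, which saves copies when only expectation values are wanted. Algorithms based on the polar decomposition \cite{polar,QR} solve a similar problem, but they need preparation circuits for the samples or access to them in superposition.

The working principle is as follows. Up to a scalar, $U$ is the only linear map on the input subspace that intertwines each input projector with the corresponding output projector. Suppose we precede any circuit by a test for an input sample, and follow it by the inverse test for the output sample. This projects a Kraus operator of the circuit onto the solutions of one of these linear equations. Nested tests therefore solve the equations by the randomized Kaczmarz method \cite{Kaczmarz,SV}. Shao and Xiang \cite{SX} used ideal tests of this kind to run that method on state vectors. Here the unknown is the operator that the circuit implements.

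\section{Preliminaries}

The samples are unit vectors $\ket{\phi_k^\inn}$ and $\ket{\phi_k^\out}=U\ket{\phi_k^\inn}$, for $k=1,\dots,K$, each on $\log_2D$ qubits. The algorithm may request copies of any of them by label. The inputs span a subspace $\Hin$ of dimension $d\ge2$. (For $d=1$ one simply outputs $\ket{\phi_1^\out}$.) Let
\be
P_k=\ket{\phi_k^\inn}\bra{\phi_k^\inn},\qquad Q_k=I-P_k ,
\ee
and abbreviate $P=P_1$ and $Q=Q_1$. Any sample may serve as the first. These projectors preserve $\Hin$, and we use the same letters for their restrictions. We write $\E_k$ for the uniform average over $k=2,\dots,K$. The operator, Hilbert--Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$, and $\langle Y,Z\rangle=\Tr(Y^\dag Z)$.

\subsection{The condition for emulation and the gap}

In this subsection all operators act on $\Hin$. As in \cite{ML}, we assume that $P_1,\dots,P_K$ generate the full matrix algebra on $\Hin$, so that only scalars commute with all of them. Without this assumption the samples would not determine $U$. Let $\cZ=\{Z:Z=QZQ\}$, and define
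\begin{align}
\gamma&=\min_{Z\in\cZ,\ \|Z\|_2=1}\ \E_k\big\|[P_k,Z]\big\|_2^2\ ,\\
\cC(Z)&=\E_k\ Q\,(P_kZP_k+Q_kZQ_k)\,Q\ .
\end{align}
The gap $\gamma$ is positive. Otherwise a minimizer would commute with every $P_k$, including $P_1$. It would then be a scalar that annihilates $\ket{\phi_1^\inn}$, and hence zero.

\begin{proposition}\label{decay}
For any integer $L\ge\gamma^{-1}\ln(4\sqrt d)$ and all $t\ge0$, we have $\cC^t(Q)\le4^{-\lfloor t/L\rfloor}Q$.
\end{proposition}
\begin{proof}
The map $\cC$ is self-adjoint on $\cZ$. Since $[P_k,Z]=P_kZQ_k-Q_kZP_k$, every $Z\in\cZ$ satisfies
\begin{align*}
\langle Z,\cC(Z)\rangle&=\E_k\big(\|P_kZP_k\|_2^2+\|Q_kZQ_k\|_2^2\big)\\
&=\|Z\|_2^2-\E_k\big\|[P_k,Z]\big\|_2^2\ .
\end{align*}
So its eigenvalues on $\cZ$ are nonnegative and the largest is $1-\gamma$. Hence $\|\cC^L(Q)\|_2\le e^{-\gamma L}\sqrt d\le1/4$, which gives $\cC^L(Q)\le Q/4$. Now iterate, using that $\cC$ preserves the operator order and that $\cC(Q)\le\cC(I)=Q$.
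\end{proof}

To compare with Eq.~(\ref{MLbound}), let $R_k=I-2P_k$. The number $\lambda_\perp$ is the spectral radius of the map $\Dp(Z)=\E_k\,QR_kZR_kQ$ on $\cZ$. On this space $\Dp=2\cC-\mathrm{id}$, so $1-2\gamma$ is an eigenvalue of $\Dp$, and
\be\label{gaps}
2\gamma\ge1-\lambda_\perp\ .
\ee
In fact equality holds (Appendix \ref{app}).

\subsection{The amplitude of a circuit}

Consider a unitary circuit $C$ on the system and a workspace prepared in a pure state $\ket\alpha$. Choose any unit vector $\ket\beta$ of the workspace. We call the contraction $M=\bra\beta C\ket\alpha$ an \emph{amplitude} of the circuit. The vector $\ket\beta$ is used only in the analysis: the algorithm discards the workspace without measuring it. When $C$, $\alpha$ and $\beta$ depend on classical random choices, $M$ denotes the average. Amplitudes multiply when circuits with separate workspaces and independent randomness are composed.

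\begin{lemma}\label{amp}
Let $\ket\psi$ be a state of the system and a reference, and let $\sigma$ be the output of a circuit with amplitude $M$. Then $\sigma\ge M\ket\psi\bra\psi M^\dag$, and
\be
\tfrac12\big\|\sigma-U\ket\psi\bra\psi U^\dag\big\|_1\le2\big\|(M-U)\ket\psi\big\| .
\ee
\end{lemma}
\begin{proof}
Put $u=U\ket\psi$, $w=\bra\beta C\ket\alpha\ket\psi$ and $v=\E w=M\ket\psi$. Tracing out the workspace in a basis containing $\ket\beta$ gives $\sigma\ge\E\,ww^\dag\ge vv^\dag$. If $\Lambda$ projects onto the positive part of $uu^\dag-\sigma$, the trace distance is
\[
\Tr[\Lambda(uu^\dag-\sigma)]\le\|\Lambda u\|^2-\|\Lambda v\|^2\le2\|u-v\| ,
\]
as claimed.
\end{proof}

This is a form of the mixing lemma \cite{Campbell,Hastings,CHKT}, applied to a block of a unitary as in \cite{GSLW}.

\subsection{Coherent tests}

Let $S$ swap the system with a fresh copy of $\ket{\phi_k^\inn}$, and let $X$ be the Pauli operator of an ancilla qubit. Our basic gate is a variant of the partial swap of \cite{LMR},
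\be\label{gate}
e^{i\theta X\otimes S}=\cos\theta+i\sin\theta\,X\otimes S\ .
\ee
Conjugation by a swap controlled on the ancilla turns $X$ into $X\otimes S$. So this gate is the rotation $e^{i\theta X}$ between two controlled swaps \cite{Pichler,ML}, at a cost of $2\log_2D$ Fredkin gates. To condition it on another qubit, it suffices to condition the rotation.

Take $\alpha=\beta=\phi_k^\inn$ for the copy. The amplitude of $S$ is then $P_k$, so the amplitude of the gate, on ancilla and system, is
\[
\cos\theta\ I\otimes Q_k+e^{i\theta X}\otimes P_k\ .
\]
An \emph{$n$-copy test for sample $k$} consists of $n$ such gates with $\theta=\pi/(2n)$, on one ancilla and $n$ fresh copies. Its amplitude is exactly
\be\label{test}
c\ I\otimes Q_k+iX\otimes P_k\ ,\qquad c=\cos^n\frac{\pi}{2n}\ ,
\ee
where
\be\label{loss}
c^4=(1-\sin^2\theta)^{2n}\ge1-2n\theta^2\ge1-5/n\ .
\ee
The ancilla flips if the system is in the sample state. If the system is orthogonal to the sample, the Zeno effect holds the ancilla in place, as in interaction-free measurement \cite{Kwiat}. Kraus operators of a similar form are computed for programmable reflections in \cite{Schoute}.

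\section{The algorithm}

Fix positive integers $T$ and $n_0,\dots,n_{T-1}$. Draw $k_0,\dots,k_{T-1}$ independently and uniformly from $\{2,\dots,K\}$. Round $t$ has its own qubits $a_t$ and $b_t$, prepared in $\ket{00}$, and each of its tests uses $n_t$ copies.

\begin{itemize}
\item[\textbf{(i)}] For $t=0,\dots,T-1$, test for sample $1$ with ancilla $a_t$. Then, controlled on $a_t=0$, test for sample $k_t$ with ancilla $b_t$.
\item[\textbf{(ii)}] Swap the system with a copy of $\ket{\phi_1^\out}$.
\item[\textbf{(iii)}] Apply the inverse of the circuit in step (i), with fresh output samples in place of the input samples.
\end{itemize}

\begin{theorem}\label{main}
Let $0<\epsilon<1$, let $L\ge\gamma^{-1}\ln(4\sqrt d)$ be an integer, and set
\be\label{schedule}
m=\Big\lceil\log_2\frac{20}{\epsilon}\Big\rceil,\quad T=mL,\quad n_t=2^{m-\lfloor t/L\rfloor}L\ .
\ee
The algorithm maps every state $\rho$ supported on $\Hin$ to a state within trace distance $\epsilon$ of $U\rho U^\dag$. This remains true when the input is entangled with a reference. The algorithm uses $N\le320L^2/\epsilon$ copies of the samples and $\mathcal{O}(N\log D)$ elementary gates.
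\end{theorem}

By Eq.~(\ref{gaps}), the smallest admissible $L$ gives
\be
N=\mathcal{O}\Big(\frac{\log^2d}{\epsilon\,(1-\lambda_\perp)^2}\Big),
\ee
which implies Eq.~(\ref{MLbound}). As in \cite{ML}, bounds on $d$ and on the gap serve only to fix the size of the circuit. The next two subsections prove the theorem.

\subsection{How it works: Alternating projections}\label{how}

Choose $\ket\beta$ equal to the initial state of the workspace, except that the register used in step (ii) holds $\ket{\phi_1^\inn}$. The circuit is nested: round $0$ and its reversal enclose round $1$ and its reversal, and so on, with the swap at the center. Let $UA_t$ be the amplitude of the part consisting of rounds $t,\dots,T-1$, the swap, and the reversals of these rounds. The swap alone has amplitude $\ket{\phi_1^\out}\bra{\phi_1^\inn}=UP$, so $A_T=P$.

Write $k=k_t$, and let $c_t$ be the value of $c$ for $n=n_t$. By Eq.~(\ref{test}), the amplitude of round $t$, with $a_tb_t$ starting in $\ket{00}$ and kept in the output, is
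\be
V=i\ket{10}\otimes P+ic_t\ket{01}\otimes P_kQ+c_t^2\ket{00}\otimes Q_kQ\ .
\ee
Inverting the round takes the adjoint, and passing to output samples conjugates each projector by $U$. So the reversal, with $a_tb_t$ ending in $\ket{00}$, has amplitude $UV^\dag U^\dag$. The enclosed circuit does not touch $a_tb_t$ and is independent of $k_t$. Therefore $UA_t=\E_k\,(UV^\dag U^\dag)(UA_{t+1})V$, that is,
\begin{align}
A_t={}&PA_{t+1}P+c_t^2\,\E_k\,QP_kA_{t+1}P_kQ\nonumber\\
&+c_t^4\,\E_k\,QQ_kA_{t+1}Q_kQ\ .\label{rec}
\end{align}
This recursion is exact, and $U$ has dropped out. By induction, each $A_t$ is positive semidefinite, is supported on $\Hin$, and satisfies $PA_tP=P$. Also $A_t\le I$, because amplitudes are contractions.

For $c_t=1$, Eq.~(\ref{rec}) would consist of two orthogonal projections in the space of operators. The first is onto the solutions of $[P_k,A]=0$, and the second is onto the solutions of $AP=PA=P$. On $\Hin$ the only common solution is $A=I$. Having finitely many copies merely multiplies two positive terms by numbers close to one.

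\subsection{Runtime and error analysis}

Restrict all operators to $\Hin$. Since $c_t^2\ge c_t^4$, Eq.~(\ref{rec}) gives $A_t\ge P+c_t^4\,\cC(A_{t+1})$. Using $\cC(I)=Q$ and Eq.~(\ref{loss}), we obtain
\begin{align*}
I-A_t&\le(1-c_t^4)\,Q+c_t^4\,\cC(I-A_{t+1})\\
&\le\frac5{n_t}\,Q+\cC(I-A_{t+1})\ .
\end{align*}
Iterating this inequality, with $I-A_T=Q$, yields
\be\label{error}
0\le I-A_0\le\sum_{t=0}^{T-1}\frac5{n_t}\,\cC^t(Q)+\cC^T(Q)\ .
\ee
By Proposition \ref{decay} and Eq.~(\ref{schedule}),
\[
\|I-A_0\|\le\frac5{2^m}\sum_{j=0}^{m-1}2^{-j}+4^{-m}\le\frac{10}{2^m}\le\frac\epsilon2\ .
\]
Lemma \ref{amp}, applied to $M=UA_0$ and a purification of the input, bounds the error by $\epsilon$. The number of copies is
\[
N=1+4\sum_{t=0}^{T-1}n_t\le8L^2\,2^m\le320L^2/\epsilon\ ,
\]
and each copy costs $\mathcal{O}(\log D)$ gates. This proves Theorem \ref{main}.\ \rule{0.5em}{0.5em}

\medskip
The same estimate shows that the samples are barely disturbed. The final workspace would pass a test for $\ket\beta$ with probability at least $(1-\epsilon/2)^2\ge1-\epsilon$. In that event all copies are intact, except for one copy of $\ket{\phi_1^\out}$, which has become $\ket{\phi_1^\inn}$.

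\subsection{Example: Two sample states}

Let $d=K=2$ and $|\langle\phi_1^\inn|\phi_2^\inn\rangle|=\cos(\vartheta/2)$, with $0<\vartheta<\pi$. Then $\cZ$ is spanned by $Q$, and $\gamma=\|[P_2,Q]\|_2^2=\frac12\sin^2\vartheta$. This example shows that the dependence on $\epsilon$ is optimal, by the repetition argument of \cite{Kimmel}.

Let $\epsilon\le1/4$ and $r=\lfloor1/(4\epsilon)\rfloor$, and suppose $U$ is either $I$ or $e^{i\pi Q/r}$. Take any emulator with error $\epsilon$ that uses at most $N$ copies. Apply it $r$ times in succession to a state $\ket\psi\in\Hin$ with $\bra\psi P\ket\psi=1/2$. The two ideal results are orthogonal, so the actual results have trace distance at least $1-2r\epsilon\ge1/2$.

The two experiments differ only in at most $rN$ copies of $\ket{\phi_2^\out}$, whose two versions have squared overlap $1-2\gamma\sin^2(\pi/2r)$. The squared trace distance is therefore at most $2\gamma rN(\pi/2r)^2$. It follows that
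\be\label{lower}
N\ge\frac{r}{2\pi^2\gamma}=\Omega\Big(\frac1{\gamma\epsilon}\Big).
\ee

\section{A variation of the algorithm}

The circuit of \cite{ML} also detects whether its input lies in $\Hin$. To obtain this feature, take $T=mL$ and $n_t=n$ for all $t$. After step (i), perform one more $n$-copy test for sample $1$ and measure its ancilla. Continue on outcome $1$, and stop on outcome $0$. Let $\Pi$ be the projector onto $\Hin$.

For outcome $1$, the extra test inserts $iP$ before the swap, so the amplitude is $M_1=iUA_0$. Eq.~(\ref{error}) gives
\[
\|M_1-iU\Pi\|\le5T/n+4^{-m}.
\]
For outcome $0$, choose $\beta=\alpha$. The amplitude is $M_0=c^{2T+1}\E B$, where $B=QQ_{k_{T-1}}Q\cdots Q_{k_0}Q$. On the orthogonal complement of $\Hin$ we have $B=I$. On $\Hin$, dropping the terms $P_kZP_k$ from $\cC$ shows that $\E B^\dag B\le\cC^T(Q)\le4^{-m}Q$. Hence
\[
\|M_0-(I-\Pi)\|\le5T/n+2^{-m}.
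\]

Now apply the proof of Lemma \ref{amp} to each outcome and add the two bounds. On an arbitrary input, the circuit measures $\{\Pi,I-\Pi\}$ and applies $U$ on the first outcome, up to error $\mathcal{O}(T/n+2^{-m})$ in trace distance. Error $\epsilon$ costs $\mathcal{O}(L^2\epsilon^{-1}\log^2(2/\epsilon))$ copies, again within Eq.~(\ref{MLbound}).

\section{Conclusion and future directions}

The emulation theorem follows from the amplitude of a test, Eq.~(\ref{test}), and the recursion it generates, Eq.~(\ref{rec}). The latter handles the finite number of rounds and the finite number of copies in a single operator inequality.

Two questions remain. Theorem \ref{main} is quadratic in $1/\gamma$, whereas Eq.~(\ref{lower}) is linear, and we have not determined the optimal cost for a given set of samples. Also, our bounds, like Eq.~(\ref{MLbound}), concern pure samples. Ref.~\cite{ML} sketches an extension to mixed samples when one sample is pure, and it would be useful to have explicit bounds in that setting.

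\begin{thebibliography}{99}
\bibitem{ML} I. Marvian and S. Lloyd, \emph{Universal quantum emulator}, arXiv:1606.02734.
\bibitem{LMR} S. Lloyd, M. Mohseni, and P. Rebentrost, \emph{Quantum principal component analysis}, Nat. Phys. \textbf{10}, 631 (2014).
\bibitem{Kimmel} S. Kimmel, C. Y.-Y. Lin, G. H. Low, M. Ozols, and T. J. Yoder, \emph{Hamiltonian simulation with optimal sample complexity}, npj Quantum Inf. \textbf{3}, 13 (2017).
\bibitem{Go} B. Go, H. Kwon, S. Park, D. Patel, and M. M. Wilde, \emph{Sample-based Hamiltonian and Lindbladian simulation: Non-asymptotic analysis of sample complexity}, arXiv:2412.02134.
\bibitem{BG} D. Burgarth and V. Giovannetti, \emph{Full control by locally induced relaxation}, arXiv:0704.3027.
\bibitem{ADDK} M. Arapinis, M. Delavar, M. Doosti, and E. Kashefi, \emph{Quantum physical unclonable functions: Possibilities and impossibilities}, arXiv:1910.02126.
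\bibitem{Wada} K. Wada, J. Kato, H. Harada, and N. Yamamoto, \emph{State-to-Hamiltonian conversion with a few copies}, arXiv:2509.14791.
\bibitem{polar} S. Lloyd \emph{et al.}, \emph{Quantum polar decomposition algorithm}, arXiv:2006.00841.
\bibitem{QR} Y. Quek and P. Rebentrost, \emph{Fast algorithm for quantum polar decomposition, pretty-good measurements, and the Procrustes problem}, arXiv:2106.07634.
\bibitem{Kaczmarz} S. Kaczmarz, \emph{Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen}, Bull. Int. Acad. Polon. Sci. Lett. A \textbf{35}, 355 (1937).
\bibitem{SV} T. Strohmer and R. Vershynin, \emph{A randomized Kaczmarz algorithm with exponential convergence}, J. Fourier Anal. Appl. \textbf{15}, 262 (2009).
\bibitem{SX} C. Shao and H. Xiang, \emph{Randomized row and column iterative methods with a quantum computer}, arXiv:1905.11686.
\bibitem{Campbell} E. Campbell, \emph{Shorter gate sequences for quantum computing by mixing unitaries}, Phys. Rev. A \textbf{95}, 042306 (2017).
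\bibitem{Hastings} M. B. Hastings, \emph{Turning gate synthesis errors into incoherent errors}, arXiv:1612.01011.
\bibitem{CHKT} C.-F. Chen, H.-Y. Huang, R. Kueng, and J. A. Tropp, \emph{Concentration for random product formulas}, arXiv:2008.11751.
\bibitem{GSLW} A. Gily\'en, Y. Su, G. H. Low, and N. Wiebe, \emph{Quantum singular value transformation and beyond}, arXiv:1806.01838.
\bibitem{Pichler} H. Pichler, G. Zhu, A. Seif, P. Zoller, and M. Hafezi, \emph{Measurement protocol for the entanglement spectrum of cold atoms}, Phys. Rev. X \textbf{6}, 041033 (2016).
\bibitem{Kwiat} P. Kwiat, H. Weinfurter, T. Herzog, A. Zeilinger, and M. A. Kasevich, \emph{Interaction-free measurement}, Phys. Rev. Lett. \textbf{74}, 4763 (1995).
\bibitem{Schoute} E. Schoute, D. Grinko, Y. Suba\c{s}{\i}, and T. Volkoff, \emph{Quantum programmable reflections}, arXiv:2411.03648.
\bibitem{Schumacher} B. Schumacher, \emph{Sending entanglement through noisy quantum channels}, Phys. Rev. A \textbf{54}, 2614 (1996).
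\end{thebibliography}

\onecolumngrid
\appendix

\bigskip
\begin{center}
{\Large\textbf{Supplementary Material}}
\end{center}

\section{Fidelity and convergence of the original circuit}\label{app}

Theorem \ref{main} does not depend on this appendix. Here we show that the same method proves the guarantees given in \cite{ML} for the ideal circuit of that paper.

\subsection{The generalized circuit}

Let $\ket\phi$ be a unit vector and $P=\ket\phi\bra\phi$. Let $W_1,\dots,W_T$ be independent draws of a random unitary $W$ on the system and a qubit $a$, where $W_t$ acts on its own qubit, prepared in $\ket-$. The circuit applies $W_1,\dots,W_T$, measures $\{P,I-P\}$, replaces the system by $U\ket\phi$, and applies the unitaries $UW_t^\dag U^\dag$ in reverse order. Define
\[
\mathcal{W}(\tau)=\E\,\Tr_a\big[W(\tau\otimes\ket-\bra-)W^\dag\big],\qquad F(\sigma,\tau)=\|\sqrt\sigma\sqrt\tau\|_1\ .
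\]

\begin{theorem}[Marvian and Lloyd]
For any input $\rho$, let $p=\bra\phi\mathcal{W}^T(\rho)\ket\phi$. The output has fidelity at least $p$ with $U\rho U^\dag$. If $p>0$, the output conditioned on outcome $P$ has fidelity at least $\sqrt p$ with $U\rho U^\dag$.
\end{theorem}
\begin{proof}
Consider the isometry $V=W_T\cdots W_1\ket-^{\otimes T}$ and let $A=\E\,V^\dag PV$. By independence, outcome $P$ has probability $\Tr(\rho A)=p$. Take the branch in which this outcome occurs, the removed system is in state $\ket\phi$, and the qubits end in $\ket-^{\otimes T}$. Its amplitude is $\E\,(UV^\dag U^\dag)(UP)V=UA$.

Let $\ket\psi$ purify $\rho$, let $\sigma$ be the output, and let $\sigma_P\le\sigma$ be its unnormalized part for outcome $P$. As in Lemma \ref{amp}, $\sigma_P\ge UA\ket\psi\bra\psi AU^\dag$. Therefore
\be
\bra\psi U^\dag\sigma_PU\ket\psi\ge\bra\psi A\ket\psi^2=p^2 .
\ee
So $\sigma$ and $\sigma_P/p$ have fidelity at least $p$ and $\sqrt p$, respectively, with $U\ket\psi$. Discarding the reference cannot decrease the fidelity.
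\end{proof}

This amounts to keeping one term of Schumacher's formula for the entanglement fidelity \cite{Schumacher}. The conditional bound, stated in \cite{ML} for pure inputs, thus holds for mixed inputs too. Since the chosen branch leaves the qubits in $\ket-^{\otimes T}$, both bounds also hold for the joint state of the system and the qubits.

\subsection{Convergence with controlled reflections}

The main circuit of \cite{ML} has $\phi=\phi_1^\inn$ and $W\ket-=\ket0\otimes P+\ket1\otimes R_kQ$. Then $A=(\mathcal{W}^\dag)^T(P)$, where
\[
\mathcal{W}^\dag(Z)=PZP+\E_k\,QR_kZR_kQ\ .
\]
On $\Hin$ this map fixes $I$, and on $\cZ$ it equals the self-adjoint map $\Dp$. Hence
\be
I-A=\Dp^T(Q),\qquad\|I-A\|\le\sqrt{d-1}\ \lambda_\perp^T\ .
\ee
For inputs supported on $\Hin$ it follows that $p\ge1-\sqrt{d-1}\,\lambda_\perp^T$. By Lemma \ref{amp}, the error in trace distance is at most $2\sqrt{d-1}\,\lambda_\perp^T$.

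It remains to see that $\lambda_\perp<1$. The map $\Dp$ preserves Hermiticity, so $\lambda_\perp=|\langle Z,\Dp(Z)\rangle|$ for some Hermitian $Z\in\cZ$ with $\|Z\|_2=1$. Split $Z$ into its positive and negative parts. Since $\langle Y,\Dp(Y')\rangle\ge0$ for all $Y,Y'\ge0$, we obtain
\[
\lambda_\perp\le\big\langle|Z|,\Dp(|Z|)\big\rangle\le1-2\gamma\ .
\]
Together with Eq.~(\ref{gaps}), this gives $\lambda_\perp=1-2\gamma<1$. Thus $p\to1$ as $T\to\infty$. For $0<\epsilon<1$, the choice $T\ge(1-\lambda_\perp)^{-1}\ln[2(d-1)/\epsilon^2]$ made in \cite{ML} gives error at most $\epsilon^2\le\epsilon$.

\end{document}
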